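# BEYOND SQUARE SUMMABILITY: PATH LENGTH AND RESIDUALS OF A NONLINEAR PROXIMAL PREDICTION-CORRECTION ALGORITHM IN $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's prediction-correction algorithm uses a strongly convex kernel with Lipschitz gradient, a constant relative error tolerance, and parameters $\beta_k$ bounded away from zero. Its convergence proof rests on square summability of the steps. We prove two stronger conclusions for every maximal monotone operator on $R^n$ that has a zero. First, the steps are summable with the weights $\beta_k/(\beta_0+\dots+\beta_k)$. Hence the iterates have finite length when these weights stay away from zero, as they do for geometrically growing parameters. For nondecreasing parameters and $n\ge2$, this condition is also necessary for finite length on all problems. Under the same condition, the correction may carry a small constant relative error, and it may be omitted if the prediction tolerance is a small constant. These thresholds depend on $n$ but not on the operator. Second, with exact corrections and no growth condition, the residual is $o(k^{-1/2-q})$ along a subsequence, where $q=8^{-n-1}$. Both conclusions fail in infinite dimensions.

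2020 Mathematics Subject Classification: 47H05, 47J25, 65K15, 90C25.

Key words and phrases: Maximal monotone operator, prediction-correction method, relative error, finite length, self-contracted sequence.

## 1. Introduction

Let $\Omega\subset R^n$ be closed and convex, with normal cone operator $N_\Omega$, and let $T$ be a monotone operator on $R^n$. We identify operators with their graphs and consider the problem

$$0\in\hat T(x),\qquad \hat T=T+N_\Omega. \tag{1.1}$$

**Assumption 1.1.** *$\hat T$ is maximal monotone, and its set of zeros $\Omega^*$ is nonempty.*

Given a kernel $h$, the approximate proximal algorithm studied by Eckstein [8] is

$$\nabla h(x^k)+e^k\in\nabla h(x^{k+1})+\beta_k\hat T(x^{k+1}), \tag{1.2}$$

with summable errors $e^k$. For $h=\frac12\|\cdot\|^2$, Rockafellar [17] used the test $\|e^k\|\le\sigma_k\|x^{k+1}-x^k\|$ with $\sum\sigma_k<\infty$, and Han and He [11] relaxed this to $\sum\sigma_k^2<\infty$. Solodov and Svaiter [19, 20] showed that a constant tolerance can cause divergence and that a correction step restores convergence; see [12] for a recent treatment with Legendre kernels. Li [14] combined a constant tolerance with a correction of adaptive length. The main theorem there, [14, Theorem 3.3], states that the iterates converge to a zero.

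For a general operator, the quantitative content of such results is that the squared steps are summable. This leads to the residual exponent $1/2$, which goes back to [3] and is optimal in the worst case [7, 10]. Summability of the steps themselves, called *finite length*, is known under additional structure. It follows from error bounds that give linear convergence [13, 17], and from Łojasiewicz-type inequalities [1, 4]. It also holds for exact proximal and related methods for convex minimization in $R^n$, whose iterates are self-contracted [2, 5]. A general monotone operator has no error bound and no objective function, and its proximal iterates need not be self-contracted.

Our first aim is a length estimate that needs none of this structure. Our second is to improve the exponent $1/2$, along a subsequence, for each fixed problem.

We study Li's algorithm in a slightly wider form. Let $x^0\in\Omega$, $\inf_k\beta_k>0$, $0\le\eta<1$, $0<\gamma_L\le\gamma_U<2$ and $0\le\kappa\le1$. Put

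$$t_k=\beta_0+\dots+\beta_k,\qquad \omega_k=\beta_k/t_k .$$

*Prediction.* Find $\tilde x^k\in\Omega$, $y^k\in T(\tilde x^k)$ and $e^k$ such that, with $\delta_k=\|x^k-\tilde x^k\|$ and $\mu$ as in Assumption 1.2 below,

$$d^k:=\nabla h(x^k)-\nabla h(\tilde x^k)+e^k\in\beta_ky^k+N_\Omega(\tilde x^k),\qquad \|e^k\|\le\mu\eta\,\delta_k. \tag{1.3}$$

The *residual* is $v^k=d^k/\beta_k\in\hat T(\tilde x^k)$. If $\delta_k=0$, then $x^k\in\Omega^*$, and we keep the sequence constant from then on, with zero residuals.

*Correction.* Choose

$$\alpha_k=\gamma_k\frac{\langle x^k-\tilde x^k,d^k\rangle}{\|d^k\|^2}\ \text{ with }\gamma_k\in[\gamma_L,\gamma_U],\qquad\text{or}\qquad\alpha_k=1. \tag{1.4}$$

Define $\hat x^k\in\Omega$ by

$$\nabla h(x^k)-\nabla h(\hat x^k)\in\alpha_k\beta_ky^k+N_\Omega(\hat x^k), \tag{1.5}$$

and take any $x^{k+1}\in\Omega$ with

$$\|x^{k+1}-\hat x^k\|\le\kappa\,\omega_k\delta_k. \tag{1.6}$$

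**Assumption 1.2.** *$h$ is differentiable on an open set containing $\Omega$, and there are $1\le\mu\le L$ such that, for $x,y\in\Omega$,*

$$\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|.$$

**Remark 1.1.** The algorithm of [14] is the case $\kappa=0$, $\gamma_L\ge1$, with the first rule in (1.4). The assumptions of [14] imply ours, because the normalization $\nabla^2h\succeq I$ made there allows $\mu$ to be replaced by $\max\{\mu,1\}$.

Assumptions 1.1 and 1.2 are in force throughout. We prove the following.

(a) For sufficiently small $\kappa$, including $\kappa=0$, the iterates converge to a zero and $\sum\omega_k\delta_k\le C\operatorname{dist}(x^0,\Omega^*)$, with $C$ independent of $\hat T$ and $\{\beta_k\}$. In particular, they have finite length if $\inf\omega_k>0$ (Theorems 3.1 and 3.2).

(b) For $\kappa=0$, we have $\liminf k^{1/2+q}\|v^k\|=0$ with $q=8^{-n-1}$ (Theorem 3.3).

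(c) Already in $R^2$, the condition $\inf\omega_k>0$ cannot be weakened for nondecreasing parameters, and the lower limit in (b) cannot be replaced by a limit (Theorem 3.4).

The estimate in (a) goes beyond square summability when $\sum\omega_k^2=\infty$. Statement (b) does so also for constant parameters.

## 2. Preliminaries

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $n,\mu,L,\eta,\gamma_L,\gamma_U$ and may change from line to line. Write $D(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. For $x,y,z\in\Omega$,

$$\tfrac\mu2\|x-y\|^2\le D(x,y)\le\tfrac L2\|x-y\|^2, \tag{2.1}$$

$$D(z,x)-D(z,y)=D(y,x)+\langle\nabla h(y)-\nabla h(x),z-y\rangle. \tag{2.2}$$

By (1.3), $\langle x^k-\tilde x^k,d^k\rangle\ge\mu(1-\eta)\delta_k^2$ and $\|d^k\|\le(L+\mu\eta)\delta_k$. Consequently

$$c\,\delta_k\le\beta_k\|v^k\|\le C\delta_k,\qquad c\le\alpha_k\le C. \tag{2.3}$$

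The first lemma is essentially the computation of [14, Theorem 3.1], with an arbitrary comparison point. For $\alpha_k=1$, compare [20].

**Lemma 2.1.** *For every $z\in\Omega$,*

$$D(z,\hat x^k)\le D(z,x^k)-c\,\delta_k^2-\alpha_k\beta_k\langle y^k,\tilde x^k-z\rangle. \tag{2.4}$$

*Moreover, $\|x^{k+1}-x^k\|\le C\delta_k$.*

*Proof.* By (2.2) and (1.5),

$$D(z,x^k)-D(z,\hat x^k)\ge D(\hat x^k,x^k)+\alpha_k\beta_k\langle y^k,\hat x^k-z\rangle .$$

By (1.3), $\beta_k\langle y^k,\hat x^k-\tilde x^k\rangle\ge\langle d^k,\hat x^k-\tilde x^k\rangle$. It therefore suffices to show that

$$G:=D(\hat x^k,x^k)+\alpha_k\langle d^k,\hat x^k-\tilde x^k\rangle\ge c\,\delta_k^2 .$$

For the first rule in (1.4), (2.1) and completion of the square give

$$G\ge\alpha_k\langle d^k,x^k-\tilde x^k\rangle-\tfrac12\alpha_k^2\|d^k\|^2=\frac{\gamma_k(2-\gamma_k)}2\,\frac{\langle d^k,x^k-\tilde x^k\rangle^2}{\|d^k\|^2}\ge c\,\delta_k^2 .$$

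For $\alpha_k=1$, (2.2) gives

$$G=D(\hat x^k,\tilde x^k)+D(\tilde x^k,x^k)+\langle e^k,\hat x^k-\tilde x^k\rangle\ge\tfrac\mu2(1-\eta^2)\delta_k^2 .$$

Finally, $z=\tilde x^k$ in (2.4) yields $\|\hat x^k-\tilde x^k\|\le\sqrt L\,\delta_k$. Together with (1.6), this proves the last assertion. □

We shall compare the iterates with points of the graph that are not zeros. For $a\le b$, put $A(a,b)=\big(\sum_{a\le k<b}\delta_k^2\big)^{1/2}$.

**Lemma 2.2.** *Let $(w,v)\in\hat T$, $a\le b$, and $E=\sum_{a\le k<b}(\beta_k\|v\|+\kappa\omega_k\delta_k)$. Then*

$$\max_{a\le k\le b}\|x^k-w\|+A(a,b)\le C(\|x^a-w\|+E), \tag{2.5}$$

$$D(w,x^b)\le D(w,x^a)+CE(\|x^a-w\|+E). \tag{2.6}$$

*Proof.* Let $H$ be the left side of (2.5), and let $a\le k<b$. Since $y^k\in\hat T(\tilde x^k)$, monotonicity gives

$$\langle y^k,\tilde x^k-w\rangle\ge\langle v,\tilde x^k-w\rangle\ge-\|v\|H .$$

By (2.2) and (1.6), $D(w,x^{k+1})-D(w,\hat x^k)\le L\kappa\omega_k\delta_kH$. Summing (2.4), we obtain

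$$D(w,x^j)+cA(a,j)^2\le D(w,x^a)+CEH,\qquad a\le j\le b .$$

Thus $H^2\le C\|x^a-w\|^2+CEH$, which implies (2.5). Substituting (2.5) into the last display gives (2.6). □

The next two lemmas use finite dimension. They adapt the cone and mean width argument for self-contracted curves, due to Manselli and Pucci [15] and Daniilidis, David, Durand-Cartagena and Lemenant [5]; relaxed versions appear in [6]. We need a form that admits a nonquadratic kernel and errors proportional to the unknown length. Put $\chi=\frac12(1+L)^{-n-1}$.

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_p\in R^n$ be unit vectors. Suppose there are vectors $U_i$ with $\|U_i\|\le L$, $\langle U_i,\xi_i\rangle\ge1$, and $\langle U_i,\xi_j\rangle\ge-\chi$ for $i<j$. Then some unit vector $\zeta_0$ satisfies $\langle\zeta_0,\xi_i\rangle\le-\chi$ for all $i$.*

*Proof.* By separation, it suffices to exclude a convex combination $\sum a_i\xi_i$ of norm less than $\chi$. By Carathéodory's theorem, we may pass to a subfamily, in the same order, and assume $p\le n+1$. Let $s_i=a_1+\dots+a_i$ and $s_0=0$. The inner product with $U_i$ gives $a_i\le L\chi+\chi+Ls_{i-1}$, that is, $s_i\le(1+L)(s_{i-1}+\chi)$. Hence

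$$1=s_p\le\chi\sum_{j=1}^{n+1}(1+L)^j<1,$$

a contradiction. □

**Lemma 2.4.** *For every $C_1\ge1$ there are $\varepsilon_0,K>0$, depending only on $n,L,C_1$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, $z_0,\dots,z_M\in\Omega$ and $\Delta_0,\dots,\Delta_{M-1}>0$. Put $\rho_{ml}=\|z_l-z_m\|$ and $S_{ml}=\sum_{m\le j<l}\Delta_j$. Suppose that, whenever $0\le m<i\le l\le M$,*

$$\Delta_{i-1}+\rho_{mi}\le C_1(\rho_{ml}+\varepsilon S_{ml}), \tag{2.7}$$

$$\langle\nabla h(z_i)-\nabla h(z_m),z_l-z_m\rangle\ge-C_1\varepsilon(\rho_{mi}+S_{mi})(\rho_{ml}+S_{ml}). \tag{2.8}$$

*Then $S_{ml}\le K\rho_{ml}$ for all $m\le l$.*

*Proof.* Let $s>0$ be the normalized measure of a cap $\{\zeta:\|\zeta-\zeta_0\|\le\chi/2\}$ on the unit sphere. Set

$$K=\frac{8C_1^2}{s\chi},\qquad K'=2(K+1)C_1,\qquad\varepsilon_0=\frac{\chi}{C_1(1+K')^2}.$$

Note that $\varepsilon K'\le1$. We use induction on $l-m$, the case $l=m$ being trivial.

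Let $l>m$. The induction hypothesis and (2.7) give

$$S_{ml}\le K\rho_{m,l-1}+\Delta_{l-1}\le\tfrac12K'(\rho_{ml}+\varepsilon S_{ml}).$$

So $S_{ml}\le K'\rho_{ml}$. Together with the induction hypothesis, this shows that

$$0<S_{ab}\le K'\rho_{ab},\qquad m\le a<b\le l. \tag{2.9}$$

It remains to improve $K'$ to $K$. Fix $a$ with $m\le a<l$. For $a<b\le l$, put

$$\xi_b=\frac{z_b-z_a}{\rho_{ab}},\qquad U_b=\frac{\nabla h(z_b)-\nabla h(z_a)}{\rho_{ab}}.$$

By Assumption 1.2, (2.8) and (2.9), Lemma 2.3 applies and gives a vector $\zeta_0$. By (2.7) and (2.9), $\Delta_a\le2C_1\rho_{ab}$. Therefore every $\zeta$ in the cap around $\zeta_0$ satisfies

$$\langle\zeta,z_b-z_a\rangle\le-\frac{\chi\Delta_a}{4C_1},\qquad a<b\le l. \tag{2.10}$$

Let $\Phi_a$ be the average of $\max_{a\le b\le l}\langle\zeta,z_b-z_l\rangle$ over the unit sphere. Removing $z_a$ never increases this maximum, and on the cap it lowers the maximum by at least $\chi\Delta_a/(4C_1)$, by (2.10). Hence

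$$\Phi_a-\Phi_{a+1}\ge\frac{s\chi\Delta_a}{4C_1}.$$

Now $\Phi_l=0$, and $\Phi_m\le2C_1\rho_{ml}$: indeed, replacing $z_l$ by $z_m$ as the origin does not change the average, and $\rho_{mb}\le2C_1\rho_{ml}$ by (2.7) and (2.9). Summation over $a$ gives $S_{ml}\le K\rho_{ml}$. □

## 3. Convergence

To apply Lemma 2.4, we observe the iteration only when the prediction step is very small compared with the preceding steps. At such a time, the predictor acts almost as a zero for all earlier iterations.

**Theorem 3.1.** *There are $\kappa_0\in(0,\frac12]$ and $C$, depending only on $n,\mu,L,\eta,\gamma_L,\gamma_U$, such that every sequence generated by* (1.3)–(1.6) *with $\kappa\le\kappa_0$ satisfies*

$$\sum_{k=0}^\infty\frac{\beta_k}{\beta_0+\dots+\beta_k}\,\|x^k-\tilde x^k\|\le C\operatorname{dist}(x^0,\Omega^*). \tag{3.1}$$

*Proof.* Let $0<\varepsilon\le1$ and $\kappa\le\varepsilon^2$. Until $\varepsilon$ is fixed in Step 4, constants are independent of it. Fix $N\ge1$ such that $\delta_k>0$ for $k<N$.

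*Step 1: blocks.* Put $k_0=0$. Given $k_m$, let $k_{m+1}$ be the least $j$ with $k_m<j<N$ and

$$\delta_j\le\varepsilon\omega_jA(k_m,j).$$

Let $k_M$ be the last index so obtained, and put $k_{M+1}=N$. For $0\le m\le M$, write

$$z_m=x^{k_m},\qquad w_m=\tilde x^{k_m},\qquad v_m=v^{k_m},\qquad\Delta_m=A(k_m,k_{m+1}).$$

We use $\rho_{ml}$ and $S_{ml}$ as in Lemma 2.4.

For $k_m\le j<k_{m+1}$ we have $\varepsilon\omega_jA(k_m,j)\le\delta_j$, and hence

$$A(k_m,j+1)-A(k_m,j)\ge\frac{\delta_j^2}{2A(k_m,j)+\delta_j}\ge\frac{\varepsilon\omega_j\delta_j}3 .$$

It follows that

$$\sum_{k_m\le j<k_{m+1}}\omega_j\delta_j\le\frac3\varepsilon\Delta_m,\qquad0\le m\le M. \tag{3.2}$$

The stopping rule and (2.3) also give

$$\|w_l-z_l\|\le\varepsilon\Delta_{l-1},\qquad t_{k_l}\|v_l\|\le C\varepsilon\Delta_{l-1},\qquad1\le l\le M. \tag{3.3}$$

*Step 2: the selected residuals decrease.* For $l<M$, apply (2.5) with $(w_l,v_l)$ on $[k_l,k_{l+1}]$. By (2.3), $\|z_l-w_l\|\le C\beta_{k_l}\|v_l\|$. Using (3.2) and $\kappa\le\varepsilon^2$, we get

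$$\Delta_l\le Ct_{k_{l+1}}\|v_l\|+C\varepsilon\Delta_l .$$

For small $\varepsilon$ the last term can be absorbed. Then (3.3) gives $\|v_{l+1}\|\le C\varepsilon\|v_l\|$. So, for small $\varepsilon$,

$$\|v_0\|\ge\|v_1\|\ge\dots\ge\|v_M\|. \tag{3.4}$$

*Step 3: the hypotheses of Lemma 2.4.* Let $m<i\le l\le M$. Apply Lemma 2.2 with $(w_l,v_l)$ on $[k_m,k_i]$. By (3.2)–(3.4), its error term satisfies

$$E\le t_{k_i}\|v_i\|+3\varepsilon S_{mi}\le C\varepsilon S_{mi}.$$

Also $\|z_m-w_l\|\le\rho_{ml}+\varepsilon S_{ml}$. For $i=l$, (2.5) therefore reads

$$\max_{k_m\le k\le k_l}\|x^k-w_l\|+A(k_m,k_l)\le C(\rho_{ml}+\varepsilon S_{ml}).$$

This implies (2.7) for every $i$ with $m<i\le l$.

For any such $i$, (2.2) and (2.6) give

$$\begin{aligned}\langle\nabla h(z_i)-\nabla h(z_m),w_l-z_m\rangle&=D(w_l,z_m)-D(w_l,z_i)+D(z_m,z_i)\\&\ge-C\varepsilon S_{mi}(\rho_{ml}+S_{ml}).\end{aligned}$$

Replacing $w_l$ by $z_l$ changes the left side by at most $L\rho_{mi}\,\varepsilon S_{ml}$. Thus (2.7) and (2.8) hold with a constant $C_1$ independent of $\varepsilon$.

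*Step 4: conclusion.* Fix $\varepsilon$ small enough for Step 2 and Lemma 2.4. Put $W=\sum_{k<N}\omega_k\delta_k$, and let $x^*\in\Omega^*$. By (3.2), Lemma 2.4, and (2.5) with $(w,v)=(x^*,0)$ on $[0,N]$,

$$W\le\frac3\varepsilon\big(K\|z_M-z_0\|+\Delta_M\big)\le C_2\big(\|x^0-x^*\|+\kappa W\big),$$

where $C_2$ depends only on the stated data. Take $\kappa_0=\min\{\frac12,\varepsilon^2,1/(2C_2)\}$. Then $W\le2C_2\|x^0-x^*\|$. Since $N$ and $x^*$ are arbitrary, (3.1) follows. □

The next theorem contains [14, Theorem 3.3] as part of the case $\kappa=0$.

**Theorem 3.2.** *Let $\kappa\le\kappa_0$. Then $\sum\delta_k^2<\infty$, and $\{x^k\}$ converges to a zero of $\hat T$. If also $\omega:=\inf_k\omega_k>0$, then*

$$\sum_{k=0}^\infty\big(\|x^{k+1}-x^k\|+\|e^k\|+\beta_k\|v^k\|\big)\le\frac C\omega\operatorname{dist}(x^0,\Omega^*). \tag{3.5}$$

*In particular, this holds with $\omega\ge1-1/r$ if $\beta_{k+1}\ge r\beta_k$ for some $r>1$ and all $k$.*

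*Proof.* By (3.1) and (2.5) with $(w,v)=(x^*,0)$, the iterates are bounded and $\sum\delta_k^2<\infty$. By (2.3), $v^k\to0$. The graph of $\hat T$ is closed, so any cluster point $x^\infty$ is a zero. Applying (2.5) to $(x^\infty,0)$ gives

$$\sup_{k\ge a}\|x^k-x^\infty\|\le C\Big(\|x^a-x^\infty\|+\kappa\sum_{k\ge a}\omega_k\delta_k\Big).$$

The right side tends to zero along a subsequence of indices $a$. Hence $x^k\to x^\infty$.

The $k$-th term in (3.5) is at most $C\delta_k$, by Lemma 2.1, (1.3) and (2.3). So (3.5) follows from (3.1). The last assertion follows by summing a geometric series. □

We now turn to the residual, with no growth condition on $\{\beta_k\}$. We show that a residual which always stays near $k^{-1/2}$ would force the approximate zeros to span more than $n$ dimensions.

**Theorem 3.3.** *Let $\kappa=0$ and $q=8^{-n-1}$. Then*

$$\liminf_{k\to\infty}t_k^{1/2+q}\|v^k\|=0,\qquad\text{and hence}\qquad\liminf_{k\to\infty}k^{1/2+q}\operatorname{dist}\big(0,\hat T(\tilde x^k)\big)=0 .$$

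*Proof.* In this proof, constants may also depend on the problem and the generated sequences. The second assertion follows from the first because $t_k\ge k\inf_j\beta_j$.

Suppose the first assertion fails. Then, by (2.3), for all large $k$,

$$\|v^k\|\ge c\,t_k^{-1/2-q},\qquad\beta_k\le C\delta_kt_k^{1/2+q}. \tag{3.6}$$

In particular, $\beta_k=o(t_k)$.

Translate so that $0\in\Omega^*$. Let $B\ge1$ bound all $\|x^k\|$ and $\|\tilde x^k\|$, and define the nonempty compact sets

$$Z(\varepsilon)=\{w:\ \|w\|\le B,\ \|v\|\le\varepsilon\text{ for some }v\in\hat T(w)\}.$$

Let $V_i(\varepsilon)$ be the largest $i$-dimensional volume of a parallelepiped spanned by $i$ vectors of $Z(\varepsilon)$. Thus $V_0=1$ and $V_{n+1}=0$. Define $p_0=0$ and $p_{i+1}=8p_i+10q$. For $i\le n$ we have $p_i<5/28$, and so

$$4q+2p_i<\tfrac12. \tag{3.7}$$

We prove by induction that, for $i=0,\dots,n+1$,

$$V_i(\varepsilon)\ge c\,\varepsilon^{p_i}\quad\text{for all small }\varepsilon>0. \tag{3.8}$$

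For $i=n+1$ this is a contradiction. The case $i=0$ is trivial. Assume (3.8) for some $i\le n$, and let $t$ be large. Put

$$I=\{k:t<t_k\le2t\},\qquad V=V_i(1/t)\ge c\,t^{-p_i},\qquad u^k=\nabla h(x^k).$$

Call $\sum_{k\in J}\beta_k$ the *mass* of an index set $J$. Since $\beta_k=o(t_k)$, the mass of $I$ lies between $t/2$ and $2t$. Choose $w_1,\dots,w_i\in Z(1/t)$ spanning volume $V$. Let $X$ be their span and $P$ the orthogonal projection onto $X$.

*Step 1: motion along $X$.* For $w\in Z(1/t)$, (2.4) and monotonicity give

$$D(w,x^{k+1})-D(w,x^k)\le C\beta_k/t .$$

The sequence $D(w,x^k)$ is bounded uniformly in $w$, so its total variation over $I$ is at most $C$. This applies to $w=0$ as well. Since

$$D(w,x^k)-D(0,x^k)=h(w)-h(0)-\langle u^k,w\rangle,$$

we get $\sum_{k\in I}|\langle u^{k+1}-u^k,w\rangle|\le C$. The basis of $X$ dual to $w_1,\dots,w_i$ consists of vectors of norm at most $B^{i-1}/V$. Hence

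$$\sum_{k\in I}\|P(u^{k+1}-u^k)\|\le C/V. \tag{3.9}$$

This also holds for $i=0$, when $P=0$.

*Step 2: distance from $X$.* Put

$$g_k=\operatorname{dist}(\tilde x^k,X)+\delta_k,\qquad a=\frac{V_{i+1}(t^{-1/4})}V+t^{-1/2+q}.$$

If $\|v^k\|\le t^{-1/4}$, then $\tilde x^k,w_1,\dots,w_i$ all lie in $Z(t^{-1/4})$, so $\operatorname{dist}(\tilde x^k,X)\le V_{i+1}(t^{-1/4})/V$. The remaining indices have mass at most

$$t^{1/2}\sum_k\beta_k\|v^k\|^2\le Ct^{1/2}\sum_k\delta_k^2\le Ct^{1/2}.$$

By (3.6), $\sum_{k\in I}\beta_k\delta_k\le Ct^{1/2+q}\sum_k\delta_k^2$. Altogether,

$$\sum_{k\in I}\beta_kg_k\le Cta. \tag{3.10}$$

*Step 3: a short interval.* Let $\tau=t^{1-3q-2p_i}$. Then $\tau=o(t)$, and $\max_{k\in I}\beta_k\le\tau$ for large $t$, by (3.6) and (3.7). Thus $I$ contains at least $t/(10\tau)$ disjoint index intervals of mass between $3\tau$ and $4\tau$. By (3.9) and (3.10), one of them, $J_0$, satisfies both

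$$\sum_{k\in J_0}\|P(u^{k+1}-u^k)\|\le\frac{C\tau}{tV},\qquad\sum_{k\in J_0}\beta_kg_k\le C\tau a .$$

An initial segment of $J_0$ with mass between $\tau$ and $2\tau$ contains an index $m$ with $g_m\le Ca$. The interval $J=\{k\in J_0:k\ge m\}$ has mass at least $\tau$.

Split the inner product in $\|x^k-x^m\|^2\le\langle u^k-u^m,x^k-x^m\rangle$ along $X$ and $X^\perp$. This gives

$$\|x^k-x^m\|\le\|P(u^k-u^m)\|+L(g_k+g_m).$$

Let $\lambda_k=\alpha_k\beta_k$, and let $\bar z$ be the average of the $\tilde x^k$, $k\in J$, with weights $\lambda_k$. Since $c\le\alpha_k\le C$, the preceding estimates yield

$$\|\bar z-x^m\|\le C\Big(a+\frac\tau{tV}\Big). \tag{3.11}$$

*Step 4: comparison with the average.* As in ergodic estimates (see [16]), monotonicity gives

$$\sum_{k\in J}\lambda_k\langle y^k,\tilde x^k-\bar z\rangle=\frac{\sum_{j,k\in J}\lambda_j\lambda_k\langle y^k-y^j,\tilde x^k-\tilde x^j\rangle}{2\sum_{k\in J}\lambda_k}\ge0 .$$

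Summing (2.4) over $J$ with $z=\bar z$, we obtain $c\sum_{k\in J}\delta_k^2\le D(\bar z,x^m)$. On the other hand, $\delta_k^2\ge c\beta_kt^{-1-2q}$ for $k\in I$, by (2.3), (3.6) and $\inf\beta_k>0$. With (3.11), this gives

$$t^{-5q-2p_i}=\tau t^{-1-2q}\le C\Big(a+\frac\tau{tV}\Big)^2\le C\big(a+t^{-3q-p_i}\big)^2 .$$

Hence $a\ge c\,t^{-5q/2-p_i}$ for large $t$. By (3.7), the term $t^{-1/2+q}$ in $a$ is of smaller order. Therefore

$$V_{i+1}(t^{-1/4})\ge c\,t^{-5q/2-2p_i}$$

for all large $t$. With $\varepsilon=t^{-1/4}$, this is (3.8) for $i+1$. □

The restrictions in Theorems 3.2 and 3.3 are needed even for the exact proximal point algorithm, which is the case $\Omega=R^n$, $h=\frac12\|\cdot\|^2$, $e^k=0$, $\gamma_k=1$, $\kappa=0$.

**Theorem 3.4.** *In each of the following cases there is a Lipschitz monotone map $T:R^2\to R^2$ with $T(0)=0$, and an exact proximal point sequence for $T$, with the stated property.*

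(i) *If $\{\beta_k\}$ is nondecreasing and $\inf\omega_k=0$, then $\sum\|x^{k+1}-x^k\|=\infty$.*

(ii) *If $\beta_k=1$ and $a_k\to\infty$ is given, then $\limsup a_k\sqrt k\min_{j\le k}\|v^j\|=\infty$.*

*Proof.* Identify $R^2$ with the complex plane. Let $\varphi(r)=\min\{1,\max\{r-1,0\}\}$ and

$$F(z)=i\varphi(|z|)^2z+3\varphi(|z|)\frac z{|z|},\qquad F(0)=0 .$$

This map is Lipschitz and vanishes on the unit disc. For $r=|z|>1$, $r\ne2$, the symmetric part of its Jacobian in the polar frame is

$$\begin{pmatrix}3\varphi'&r\varphi\varphi'\\ r\varphi\varphi'&3\varphi/r\end{pmatrix}.$$

It is positive semidefinite, because $r^3\varphi\le8<9$ for $1<r<2$, and $\varphi'=0$ for $r>2$. So $F$ is monotone.

Put $Q_k=\sum_{j\le k}\beta_j^2$ and $r_0=1$. For $j=1,2,\dots$, first choose an integer $K_j$, large enough that $\theta_j:=\frac12Q_{K_j}^{-1/2}\le\theta_{j-1}/2$ when $j\ge2$. Then choose $r_j>0$ with

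$$r_j\le r_{j-1}/8,\qquad6\theta_jr_jt_{K_j}\le r_{j-1}/4 .$$

The map $T(z)=\sum_{j\ge1}\theta_jr_jF(z/r_j)$ is Lipschitz and monotone. Let $x^0=1$ and $x^k=x^{k+1}+\beta_kT(x^{k+1})$. The moduli $|x^k|$ are nonincreasing.

Fix $j$. If $|x^{k+1}|<r_{j-1}$, the terms of $T(x^{k+1})$ with index less than $j$ vanish. Since $\sum_{l\ge j}\theta_l\le2\theta_j$, we then have

$$|x^k|\le(1+4\theta_j^2\beta_k^2)^{1/2}|x^{k+1}|+6\theta_jr_j\beta_k .$$

Suppose also that $k\le K_j$, and iterate this inequality back to the last index at which the modulus is at least $r_{j-1}$. The product of the factors is at most $\exp(2\theta_j^2Q_{K_j})<2$, so

$$r_{j-1}\le2|x^{k+1}|+r_{j-1}/2 .$$

Thus $|x^{k+1}|\ge r_{j-1}/4\ge2r_j$ for every $k\le K_j$. The tangential component of $T$ now gives

$$\|v^k\|=|T(x^{k+1})|\ge\theta_jr_{j-1}/4,\qquad k\le K_j. \tag{3.12}$$

In case (i), the length is therefore at least $r_{j-1}t_{K_j}/(8\sqrt{Q_{K_j}})$. Since $Q_k\le\beta_kt_k$, the ratio $t_k/\sqrt{Q_k}\ge\omega_k^{-1/2}$ is unbounded. As $K_j$ is chosen after $r_{j-1}$, we can make this lower bound exceed $j$.

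In case (ii), (3.12) gives $\min_{k\le K_j}\|v^k\|\ge r_{j-1}/(8\sqrt{K_j+1})$. It suffices to choose $K_j$ with $a_{K_j}r_{j-1}\ge j$. □

Adding zero coordinates extends the examples to every $n\ge2$. Hence, for nondecreasing parameters and $n\ge2$, Li's algorithm has finite length on all problems if and only if $\inf\omega_k>0$.

**Remark 3.1.** Finite dimension is essential, again even for the exact algorithm. On $\ell^2$, take $T=\operatorname{diag}(2^{-j})_{j\ge0}$, $\beta_k=2^k$ and $x^0=(b_j)$. The $k$-th coordinate gives

$$\delta_k\ge\tfrac12|b_k|\prod_{j<k}(1+2^{j-k})^{-1}\ge|b_k|/6 .$$

So the length is infinite if $(b_j)\notin\ell^1$. Truncation shows that the constant in (3.1) must grow at least like $\sqrt n$.

Next, on a direct sum of complex planes, take $(Tx)_j=i2^{-j}x_j$, $x^0_j=1/j$ for $j\ge1$, and $\beta_k=1$. For $4^{j-1}\le k+1\le4^j$,

$$\|v^k\|\ge\frac{2^{-j}}j(1+4^{-j})^{-(k+1)/2}\ge\frac{2^{-j}}{2j}.$$

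Thus $k^{1/2+q}\|v^k\|\to\infty$ for every $q>0$.

## 4. Two methods without a correction step

**Method 1.** (The approximate proximal algorithm with a constant tolerance) *Suppose $\omega=\inf\omega_k>0$. Let $\kappa_0$ be the constant of Theorem* 3.1 *for $\eta=\frac12$ and $\gamma_L=\gamma_U=1$, and let $0\le\sigma\le\kappa_0\omega$. Starting from $x^0\in\Omega$, generate $\{x^k\}$ by* (1.2) *with*

$$\|e^k\|\le\sigma\|x^{k+1}-x^k\|. \tag{4.1}$$

**Corollary 4.1.** *The iterates of Method* 1 *converge to a zero of $\hat T$ and satisfy* (3.5).

*Proof.* Put $\tilde x^k=x^{k+1}$. By (1.2) and $\sigma\le\frac12$, there is $y^k\in T(\tilde x^k)$ satisfying (1.3) with $\eta=\frac12$. Define $\hat x^k$ by (1.5) with $\alpha_k=1$. Monotonicity of $N_\Omega$, applied to (1.3) and (1.5), gives

$$\langle\nabla h(\tilde x^k)-\nabla h(\hat x^k),\tilde x^k-\hat x^k\rangle\le\langle e^k,\tilde x^k-\hat x^k\rangle .$$

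Hence $\|x^{k+1}-\hat x^k\|\le\|e^k\|\le\kappa_0\omega_k\delta_k$. This is (1.6), and Theorem 3.2 applies. □

**Remark 4.1.** The summability of the errors, which is assumed in [8], is here a conclusion. For nondecreasing parameters and $n\ge3$, the condition $\omega>0$ is also necessary for any constant tolerance $\sigma>0$ to work on all problems.

Indeed, if $\omega=0$, let $T_0$ and $\{z^k\}$ be the operator and sequence of Theorem 3.4(i). On $R^2\times R$, put $T(z,s)=(T_0(z),0)$ and $s_{k+1}=s_k+\sigma|z^{k+1}-z^k|$. Then $x^k=(z^k,s_k)$ satisfies (1.2) and (4.1) with the Euclidean kernel and $e^k=(0,s_{k+1}-s_k)$. However, $s_k\to\infty$.

**Method 2.** (The proximal method of multipliers) *Consider $\min\{f(u):g(u)\le0\}$, where $f$ and the components of $g:R^l\to R^m$ are convex and continuously differentiable. Assume that a KKT pair exists. Take $\{\beta_k\}$ and $\sigma$ as in Method* 1*, for the Euclidean kernel and $n=l+m$. Given $u^k$ and $p^k\ge0$, put*

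$$\phi_k(u)=f(u)+\frac1{2\beta_k}\big\|[p^k+\beta_kg(u)]_+\big\|^2+\frac1{2\beta_k}\|u-u^k\|^2 .$$

*Find $u^{k+1}$ such that, with $p^{k+1}=[p^k+\beta_kg(u^{k+1})]_+$,*

$$\beta_k\|\nabla\phi_k(u^{k+1})\|\le\sigma\|(u^{k+1},p^{k+1})-(u^k,p^k)\| .$$

**Remark 4.2.** This is Method 1 for the maximal monotone KKT operator, given by

$$\Omega=R^l\times R^m_+,\qquad T(u,p)=\Big(\nabla f(u)+\sum_jp_j\nabla g_j(u),\,-g(u)\Big)\quad\text{on }\Omega,$$

with $e^k=(\beta_k\nabla\phi_k(u^{k+1}),0)$. So $(u^k,p^k)$ has finite length and converges to a KKT pair. No second-order condition or uniqueness is required. The analysis in [18] uses summable tolerances, and the relative criterion for augmented Lagrangians in [9] uses an auxiliary sequence. With geometrically growing penalties and a sufficiently small $\sigma$, Method 2 needs neither.

## 5. Concluding remarks

In $R^n$, square summability does not exhaust what monotonicity implies for the prediction-correction algorithm. Geometrically growing parameters give finite length for every solvable maximal monotone problem, and they make the method stable under small constant relative errors in the correction. With exact corrections and any parameters bounded away from zero, the residual beats the exponent $1/2$ along a subsequence.

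Our constants deteriorate quickly with $n$. We do not claim that $C$, $\kappa_0$ or the exponent $8^{-n-1}$ is optimal, and the tolerances of Section 4 are too small to serve as practical recommendations. Their true dependence on the dimension remains open.
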